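# A Deterministic 2.3-Approximation for Data Management in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study where to keep the copies of shared data objects in a network whose links and memory modules are paid for by use. In the static model of Krick, Räcke and Westermann, request frequencies are known and memory is priced but unbounded. A read goes to the nearest copy, and a write pays for a tree that joins the writer to all copies. They gave a constant factor approximation for arbitrary networks.

Better constants follow from work on connected facility location. The best published ratios known to us for that problem are 3.19 with randomization and 4.23 without. The usual translation loses a further constant factor, because it makes all writers share one tree.

We remove this loss: for every fixed $\varepsilon>0$, a $\rho$-approximation for connected facility location gives a $(\rho+\varepsilon)$-approximation for static data management. The two problems therefore have the same approximation threshold. We also give a deterministic 2.299-approximation for connected facility location. Together these results yield a deterministic 2.3-approximation for static data management on arbitrary undirected networks. The running time is polynomial, with a very large exponent.

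## 1 Introduction

A provider who serves shared data over a rented network pays for storing, reading and writing. Additional copies shorten the paths of reads, but each copy occupies memory and must be reached by every write. Krick, Räcke and Westermann [15] formalized this trade-off and proved that it can be approximated within a constant factor on every network. Their analysis gives a factor of several hundred. We address two questions.

- Does it make approximation harder that writers at different places may use different multicast trees?
- How small a factor can a deterministic algorithm guarantee?

### 1.1 The cost based model

The network is a connected undirected graph on a set $V$ of $n$ nodes, with nonnegative rational link costs. Let $d$ be its shortest path metric. We work in the complete graph with edge lengths $d$, since each of its edges can be replaced by a shortest path. We write $d(A)$ for the length of an edge set $A$, and $\mathrm{St}(X)$ for the minimum length of a tree containing $X\subseteq V$. For $|X|$ bounded by a constant, such a tree can be computed in polynomial time [6]. Further, $z^+=\max\{z,0\}$.

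Memory modules have no capacities, so objects do not interact and we fix one object. Node $v$ has a rational storage cost $f_v\ge0$, a read frequency $r_v\in\mathbb N_0$ and a write frequency $w_v\in\mathbb N_0$. All numbers are given in binary. Put $W=\sum_v w_v$ and $f(S)=\sum_{v\in S}f_v$.

The *static data management problem* asks for a nonempty set $S$ of nodes holding copies and, for each writer $v$, a tree $A_v$ containing $S\cup\{v\}$. The goal is to minimize
$$f(S)+\sum_j r_j\,d(j,S)+\sum_v w_v\,d(A_v).$$

In *connected facility location* we are given a metric, a set of *facilities* with opening costs $f_i\ge0$, *clients* with rational demands $r_j\ge0$, and a number $M\ge0$. We choose a nonempty set $S$ of facilities and one tree $A$ containing $S$. The goal is to minimize
$$f(S)+\sum_j r_j\,d(j,S)+M\,d(A).$$

### 1.2 Previous and related work

The algorithm of [15] sends a write to the nearest copy and from there along a tree common to all writers. With the best common tree, a write from $v$ costs $d(v,S)+\mathrm{St}(S)$. Minimizing this cost is a connected facility location problem. The new cost is at most twice the true cost $\mathrm{St}(S\cup\{v\})$, but it can exceed it by a constant factor. For example, a writer midway between two copies at distance 2 pays 3 instead of 2.

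For connected facility location, Gupta et al. [11] obtained the ratio 10.66, and Swamy and Kumar [17] obtained 8.55. Eisenbrand et al. [7] gave a randomized 4-approximation and a deterministic 4.23-approximation. Grandoni and Rothvoß [9] lowered the randomized ratio to 3.19. Baev, Rajaraman and Swamy [2] treat the common-tree model with memory capacities.

Without writes, our problem is uncapacitated facility location. Guha and Khuller [10] showed that it cannot be approximated below $1.463$ under a standard complexity assumption. This bound has recently been matched; see Hajiaghayi, Mahdian and Mirrokni [13] and the work of OpenAI on which they build.

We use several earlier ideas.

- Connecting a random sample of the clients is due to Gupta, Kumar and Roughgarden [12]. Bounding the distance to the sample along a tour of the optimal tree is the core detouring of [7]. Adding the distance to the sample to the opening costs is from [9], which is the algorithm closest to ours.
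- Our linear program extends the directed component relaxation of Byrka et al. [4]. We adapt their bridge lemma and the tree decomposition of Borchers and Du [3].
- Random opening with a fallback through a neighboring client goes back to Chudak and Shmoys [5]. Our last phase uses the algorithm of Jain et al. [14] with cost scaling and greedy augmentation [10, 16].
- Our use of bounded independence follows Even et al. [8].

### 1.3 New results

In Section 2 we reduce static data management to connected facility location, losing only an arbitrarily small constant in the ratio. The reason is that the marginal cost $\mathrm{St}(S\cup\{v\})-\mathrm{St}(S)$ is nearly determined, for all writers at once, by a subset of $S$ of constant size.

In Section 3 we give a deterministic 2.299-approximation for connected facility location. Our main result follows: a deterministic polynomial time 2.3-approximation for static data management in the model of Section 1.1. Unlike the algorithm of [15], ours uses linear programming and extensive enumeration, and we do not claim that it is practical. The gap to the lower bound 1.463 remains open.

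The model of [15] excludes strategies in which a write reaches only some of the copies. In Section 4 we allow arbitrary intersecting read and write quorums and obtain the ratio 4.6.

## 2 The reduction to connected facility location

**Theorem 1** *Let $\rho\ge1$ and $\varepsilon>0$ be constants. A polynomial time $\rho$-approximation for connected facility location gives a polynomial time $(\rho+\varepsilon)$-approximation for static data management. Conversely, a $\rho$-approximation for static data management gives one for connected facility location. Both reductions are deterministic and also preserve guarantees in expectation.*

**Proof.** We start with the first direction. If $W=0$, the input is already an instance with $M=0$, so let $W>0$. Choose an integer $Q\ge(8\rho+16)/\varepsilon$. Let $S^*$ be an optimal set of copies, with total cost $\mathrm{OPT}$, and put $\Lambda=\mathrm{St}(S^*)$.

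Let $N$ be a maximal subset of $S^*$ whose pairwise distances exceed $e^{-Q}\Lambda$. Since $S^*$ has a tour of length at most $2\Lambda$, we have $|N|\le2e^Q$. By maximality,
$$\eta:=\max_{i\in S^*}d(i,N)\le e^{-Q}\Lambda .$$
There are polynomially many candidates for $(N,\eta)$. We try them all and keep the best result, so we may assume that $N$ and $\eta$ are known. The next lemma converts a common tree into a tree for a given writer.

**Lemma 2** *Let $X\supseteq N$ be a set of nodes within distance $\eta$ of $N$, and let $A$ be a tree containing $X$. For any node $v$, we can compute in polynomial time a tree containing $X\cup\{v\}$ of length at most*
$$d(A)+\mathrm{St}(S^*\cup\{v\})-\Lambda+\frac{8\,d(A)+16\,\mathrm{St}(S^*\cup\{v\})}{Q}.$$

**Proof.** For a node $a$, put $h(a)=d(a,N)$ and let $\pi(a)$ be a nearest point of $N$, with $\pi(a)=a$ for $a\in N$. Fix $\theta\ge\eta$. Join two points of $N$ if their distance is at most $2\theta$, and call the resulting components *clusters*. For $|Y|\le1$, let $L_\theta(Y)$ be the minimum length of an edge set that connects $N\cup Y$ after each cluster is contracted. This is a Steiner tree problem with a constant number of terminals.

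Call a node $a$ *inner* if $h(a)\le\theta$. Call an edge $ab$ *short* if $\min\{h(a),h(b)\}+d(a,b)\le\theta$, and *long* otherwise. A *portal* of a tree $A'$ is an inner node incident to a long edge of $A'$. Let $n_\theta(A')$ be the number of portals.

**Claim 3** *Let $X'\supseteq N$ be a set of inner nodes, let $|Y|\le1$, and let $A'$ be a tree containing $X'\cup Y$. We can compute an edge set $I$ that connects each cluster and connects each node of $X'$ to $N$, such that*
$$d(I)+L_\theta(Y)\le d(A')+4\theta\,(n_\theta(A')+1).$$

**Proof.** Both ends of a short edge $ab$ are inner. Moreover, $\pi(a)$ and $\pi(b)$ lie in the same cluster, because their distance is at most $h(a)+d(a,b)+h(b)\le2\theta$.

Consider the forest formed by the inner nodes and short edges of $A'$. Unless it is all of $A'$, each of its components contains a portal. So it has at most $n_\theta(A')+1$ components. In each component, join one node $a$ to $\pi(a)$. Then, as long as two points of $N$ at distance at most $2\theta$ lie in different components, join them. This gives $I$, and the added length is at most $3\theta(n_\theta(A')+1)$.

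Now take the long edges of $A'$. Add the edge $a\pi(a)$ for every portal $a$, and for the node of $Y$ if it is inner. The added length is at most $\theta(n_\theta(A')+1)$. Consider a path of $A'$ between two nodes of $N\cup Y$. Each maximal run of short edges on it has both ends in, or joined to, one cluster. Hence the new edge set connects $N\cup Y$ after contraction, and its length bounds $L_\theta(Y)$. Adding the two bounds proves the claim. ■

For any $Y'$ with $|Y'|\le1$, the set $I$ together with an edge set attaining $L_\theta(Y')$ connects $X'\cup Y'$.

Let $A_v^*$ be a minimum tree for $S^*\cup\{v\}$. Applying the claim to $A_v^*$ with $Y=\{v\}$, and taking $Y'=\emptyset$, gives
$$\Lambda\le d(A_v^*)-L_\theta(\{v\})+L_\theta(\emptyset)+4\theta\,(n_\theta(A_v^*)+1).$$
Next apply the claim to $A$ with $Y=\emptyset$, and take $Y'=\{v\}$. By the last inequality, the resulting edge set connects $X\cup\{v\}$ and has length at most
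$$d(A)+d(A_v^*)-\Lambda+4\theta\,\bigl(n_\theta(A)+n_\theta(A_v^*)+2\bigr).\tag{1}$$

It remains to choose $\theta$. If $\Lambda=0$, take $\theta=0$. Otherwise draw $\theta$ from $[e^{-Q}\Lambda,\Lambda]$ with density $1/(Q\theta)$. An edge $ab$ makes $a$ a portal only if $h(a)\le\theta<h(a)+d(a,b)$. Thus $\int n_\theta(A')\,d\theta\le2d(A')$ for every tree $A'$. The last term of (1) therefore has expectation at most $8(d(A)+d(A_v^*)+\Lambda)/Q$. Since $\Lambda\le d(A_v^*)$, some $\theta\ge\eta$ gives the stated bound.

The construction depends on $\theta$ only through comparisons with numbers of the forms $h(a)$, $h(a)+d(a,b)$ and $d(a,b)/2$. We try $\eta$ and all larger numbers of these forms, and return a spanning tree of the shortest result. ■

We now define an instance of connected facility location with $M=W$. The facilities are the nodes within distance $\eta$ of $N$. Their opening costs are the storage costs, except that the nodes of $N$ are free. The demands are the read frequencies, plus an extra demand $W$ at each node of $N$. Put
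$$K^*=f(S^*)+\sum_jr_jd(j,S^*)+W\Lambda .$$
This instance has a solution of cost $K^*-f(N)$. Moreover,
$$\mathrm{OPT}-K^*=\sum_vw_v\bigl(\mathrm{St}(S^*\cup\{v\})-\Lambda\bigr)\ge0 .$$

Run the $\rho$-approximation. Then open every node of $N$ and join it to its nearest previously open facility. The connection cost of the extra demands pays for these edges. We obtain $X$ and $A$ as in Lemma 2 with
$$f(X)+\sum_jr_jd(j,X)+W\,d(A)\le f(N)+\rho\,(K^*-f(N))\le\rho K^* .$$
Place the copies on $X$ and give each writer the tree of Lemma 2. The total cost is at most
$$\rho K^*+(\mathrm{OPT}-K^*)+\frac{8\rho K^*+16\,\mathrm{OPT}}{Q}\le(\rho+\varepsilon)\,\mathrm{OPT}.$$
All bounds are linear in the cost of the computed solution, so they also hold in expectation.

For the converse, try every facility $v_0$ as a member of an optimal solution. Make $v_0$ the only writer, with frequency $M$, and give it storage cost zero. The other opening costs become storage costs, and the demands become read frequencies. Give each non-facility the storage cost $\sum_jr_jd(j,v_0)$, so that a placement using it can be replaced by $\{v_0\}$. Since $v_0$ can be added to any placement for free, the two objectives differ by the constant $f_{v_0}\ge0$. Scaling all frequencies and storage costs makes the frequencies integral. ■

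## 3 The approximation algorithm for arbitrary networks

By Theorem 1 it suffices to treat connected facility location. For $M=0$, the deterministic algorithm of [14] has ratio 1.61. Otherwise we scale opening costs and demands so that $M=1$. Fix a small constant $\varepsilon$ that is a power of $1/2$. The notation $O(\cdot)$ hides absolute constants only.

Let $(S^*,A^*)$ be an optimal solution. By trying all facilities, we may assume that some $v_0\in S^*$ is known. We open $v_0$, pay for it once, and set $f_{v_0}=0$.

A client is *light* if $r_j<\varepsilon^{-2}$, and *heavy* otherwise. Let $m$ be the least power of two with $m\ge n/\varepsilon$. We round the light demands down to multiples of $1/m$ and delete clients without demand. The discarded demand is at most $\varepsilon$ in total. It can be served from $v_0$, and $d(j,v_0)\le d(j,S^*)+d(A^*)$.

Hence, up to an additional $\varepsilon$ in the ratio, it suffices to compare our solution with $(S^*,A^*)$ in the modified instance. There its cost is $C^*=F+B+R$, where
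$$F=f(S^*),\qquad B=d(A^*),\qquad R=\sum_jr_jD_j,\qquad D_j=d(j,S^*).$$
Let $o(j)$ be a facility of $S^*$ nearest to $j$, and put $r(i)=\sum_{j:\,o(j)=i}r_j$. We list $S^*$ in *tour order*, the order of first visits in a depth-first search of $A^*$ from $v_0$. The closed tour through this list has length at most $2B$.

### 3.1 Samples

Split each light client $j$ into $mr_j$ *tokens* of demand $1/m$. For $q\in\{\varepsilon,7/8\}$, select each token with probability $p=q/m$, with $K$-wise independent choices. The clients with a selected token form a *$q$-sample*. A client $j$ belongs to it with probability at most $qr_j$.

The constant $K$ will depend only on $\varepsilon$. There are polynomially many tokens, and $p$ is a dyadic fraction with polynomial denominator. So the choices can be read from a random polynomial of degree less than $K$ over a field of characteristic two [1]. We can then list the whole sample space in polynomial time.

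The next lemma is used only in the analysis. If demand of client $j$ is sent to a client $k$, its *detour* is its amount times $d(o(j),o(k))$. If it is sent to $v_0$, its detour is its amount times $d(o(j),v_0)$.

**Lemma 4** *The following holds for a sufficiently large $K=K(\varepsilon)$. Consider disjoint groups of light clients, each of total demand less than $\varepsilon^{-2}$ and with $o(\cdot)$ constant on each group. Let $T$ be a $q$-sample. Using further random choices, one can name a leader from $T$ in every group that meets $T$, and send all demand of the groups to leaders or to $v_0$, such that*

1. *the expected total detour is at most $(1+\varepsilon)B/q$, and*
2. *each client $k$ receives, as a leader, expected demand at most $(1+\varepsilon)r_k$.*

**Proof.** Place the tokens of the groups on consecutive integers. The groups appear in tour order, and the order within each group is uniformly random. Put dummy tokens on all other integers and select them independently with probability $p$. Locate a token of $j$ at $o(j)$, and a dummy at $v_0$. The distances between consecutive tokens then sum to at most $2B$.

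The leader of a group is the owner of its first selected token. Each token chooses the nearest selected position on the integer line, with ties broken to the left. It is sent to the leader of that position's group, or to $v_0$ if the position holds a dummy.

Suppose first that all selections are independent. By translation invariance, the expected number of tokens crossing a fixed gap equals the expected displacement of one token. This is
$$\sum_{z\ge1}(1-p)^{2z-1}\le\frac1{2p}.$$
So the expected detour is at most $2B/(2pm)=B/q$. Also by translation invariance, each position is chosen by one token on average. A group therefore receives at most its own demand in expectation. The set of selected positions is independent of the orders within the groups. Given that set, the leader of a group is distributed in proportion to demand. Hence $k$ receives at most $r_k$ in expectation.

We now bound the effect of limited independence.

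**Claim 5** *For every $\zeta>0$ there is a $K$ with the following property. Prescribe that $s\le2$ given tokens are selected and that $\nu$ other given tokens are not. Under $K$-wise independence, this event has probability at most $p^s\bigl((1-p)^\nu+\zeta(1+p\nu)^{-3}\bigr)$.*

**Proof.** Let $K=k+2$ with $k\ge8$ even, and put $\mu=p\nu$. Conditioned on the $s$ selections, the other choices are $k$-wise independent. By the Bonferroni inequalities, none of the $\nu$ tokens is selected with probability at most $(1-p)^\nu+\mu^k/k!$. For $\mu\ge1$, the number of selected tokens has eighth central moment $O(\mu^4)$, so this probability is also $O(\mu^{-4})$. The second bound suffices for $\mu$ above some $\mu_0(\zeta)$. The first suffices for $\mu\le\mu_0(\zeta)$ when $k$ is large. ■

Fix the orders within the groups. Consider the event that position $a$ chooses $b$ and that $c$ is the first selected position in the group of $b$. For a dummy $b$ we take $c=b$. If this event is possible, it has the form in Claim 5, with $s=|\{b,c\}|$ and $\nu\ge|a-b|$. Its probability exceeds the fully independent value by at most
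$$\zeta\,p^{|\{b,c\}|}\,(1+p|a-b|)^{-3}.$$
A group has fewer than $m\varepsilon^{-2}$ tokens. So the sum of $p^{|\{b,c\}|}$ over either $b$ or $c$ is at most $p(1+\varepsilon^{-2})$. Also,
$$\sum_{z\in\mathbb Z}(1+p|z|)^{-3}=O(1/p),\qquad \sum_{z\in\mathbb Z}|z|(1+p|z|)^{-3}=O(1/p^2).$$
The errors therefore sum to $O(\zeta\varepsilon^{-2})$ for a fixed $c$. Over all triples with $a$ and $b$ on opposite sides of a fixed gap, they sum to $O(\zeta\varepsilon^{-2}/p)$. Taking $\zeta$ to be a small multiple of $\varepsilon^3$ proves both assertions. ■

The set $Z$ of *terminals* consists of $v_0$, the heavy clients, and an $\varepsilon$-sample. The expectation of $\sum_{z\in Z}D_z$ is at most $(\varepsilon+\varepsilon^2)R$. Apply Lemma 4 with every light client as its own group. It bounds the expectation of $\sum_jr_jd(j,Z)$ by $(2+\varepsilon)R+(1+\varepsilon)B/\varepsilon$. For some sample, both sums are at most twice these bounds. Since $d(o(j),Z)\le D_j+d(j,Z)$, that sample satisfies
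$$\sum_{z\in Z}D_z=O(\varepsilon C^*)\qquad\text{and}\qquad\sum_{i\in S^*}r(i)\,d(i,Z)=O(C^*/\varepsilon).\tag{2}$$
We try all samples and assume (2) from now on.

### 3.2 Pieces

Put $\Delta=\varepsilon^{-3}$. A *piece* $P$ consists of a set $F_P$ of facilities, a set $Z_P$ of terminals, and a *sink* $z_P\in Z_P$, where $|F_P|+|Z_P|\le2^\Delta+1$. Its cost is
$$c_P=f(F_P)+\mathrm{St}(F_P\cup Z_P).$$
All pieces and their costs can be listed in polynomial time. We fix the constants
$$t=1.65,\qquad\lambda=1.132,\qquad\alpha=7/8,\qquad u=e^{-t},\qquad\gamma=1+\ln5 .$$
In the following linear program, $y_{jP}$ is present only if $F_P\neq\emptyset$.
$$\begin{aligned}
\text{minimize}\quad&t\sum_Pc_Px_P+\lambda\sum_{j,P}r_j\,d(j,F_P)\,y_{jP}\\
\text{subject to}\quad&\sum_Py_{jP}=1&&\text{for all clients }j,\\
&\sum_{P:\;Z_P\cap U\ne\emptyset,\;z_P\notin U}x_P\ge1&&\text{for all }\emptyset\ne U\subseteq Z\setminus\{v_0\},\\
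&0\le y_{jP}\le x_P,\qquad 0\le x_P\le1.
\end{aligned}$$
To solve it, make a node for each piece $P$. Give this node uncapacitated arcs from $Z_P$ and an arc of capacity $x_P$ to $z_P$. The cut constraints say that each terminal on its own can send a unit of flow to $v_0$. So the program has a formulation of polynomial size.

**Lemma 6** *The optimum of the linear program is at most $t(F+B)+\lambda R+O(\varepsilon C^*)$.*

**Proof.** We first thin out $S^*$. Lay out consecutive intervals of lengths $r(i)$ in tour order, and put marks at spacing $\varepsilon$ with a uniformly random offset. Keep $v_0$ and every facility whose interval contains a mark. Move the clients of every other facility to the preceding kept facility.

A run of dropped facilities has demand at most $\varepsilon$, so the connection cost grows by at most $2\varepsilon B$. A facility $i\ne v_0$ is kept with probability at most $r(i)/\varepsilon$. By (2), we can fix an offset for which the kept set $S'$ satisfies $\sum_{i\in S'}d(i,Z)=O(C^*/\varepsilon^2)$.

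Attach to $A^*$ one new leaf for each facility of $S'$ and one for each terminal, each at a nearest point of $S^*$. By (2), this tree has length $B+O(\varepsilon C^*)$. Root it at $v_0$. Prune the branches without new leaves, bypass nodes with one child, and split nodes with more than two children by edges of length zero. Now every internal node has two children, and the root is a copy of $v_0$.

From each internal node $v$, go to the left child and then always to the right child. These paths are edge-disjoint and end in distinct leaves. Hence
$$\sum_{v\text{ internal}}d(v,Z)\le B+O(\varepsilon C^*)+\sum_{i\in S'}d(i,Z)=O(C^*/\varepsilon^2).$$
For some residue modulo $\Delta$, the internal nodes whose depth has that residue contribute $O(\varepsilon C^*)$ to this sum. Cut the tree at these nodes, and count the root as a cut node too. We obtain subtrees of depth at most $\Delta$.

For each cut node $v$, fix a nearest terminal $z(v)$, taking $v_0$ for the root. Each subtree gives a piece. It contains the facilities and terminals at the leaves of the subtree, and $z(v)$ for each of its cut nodes $v$. Its sink is the terminal fixed for its top node. A cut node lies in at most two subtrees, so these pieces cost at most $F+B+O(\varepsilon C^*)$ in total.

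Set $x_P=1$ for these pieces and assign every client to the piece containing its facility. Following sinks up the tree leads from any terminal to $v_0$, so the cut constraints hold. ■

Take an optimal solution $(x,y)$. By splitting each piece into at most $n+1$ copies, we may assume that $y_{jP}\in\{0,x_P\}$. The *mass* of a set of pieces is the sum of their $x$-values. The *support* of client $j$ is the set of pieces with $y_{jP}>0$, and it has mass 1. Let $\tau_j(h)$ be the mass of the pieces in this support with $d(j,F_P)>h$. Then
$$\int_0^\infty\tau_j(h)\,dh=\sum_Pd(j,F_P)\,y_{jP}.$$
Finally, let $\sigma_j$ be the least $h\ge0$ with $\tau_j(h)\le2/5$.

### 3.3 The approximation algorithm

Given $Z$ and $(x,y)$, the algorithm has four phases. We describe it with random choices and remove them at the end.

1. Take an $\alpha$-sample $T$. Its members are called *anchors*. We treat anchors and terminals as distinct, even when they lie on the same node.

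2. Make $J=\lceil t\sum_Px_P+8/\varepsilon\rceil$ independent draws. Each draw yields piece $P$ with probability $tx_P/J$, and nothing with the remaining probability. Open the facilities of each drawn piece and buy its Steiner tree. A client $j$ is *hit* if a piece of its support is drawn, and *missed* otherwise. For a hit client, let $s_j$ be the least $d(j,F_P)$ among these pieces, and fix a piece attaining it.

3. Form the complete graph on the terminals and anchors with lengths $\ell(a,b)=d(a,b)+\sigma_a+\sigma_b$, where $\sigma$ is taken as zero for terminals. Contract the terminals of each drawn piece. Merge each hit anchor with the terminals of its piece. Buy the edges of a minimum spanning tree $H$ of the contracted graph. If a hit anchor $k$ is an endpoint of one of these edges, also buy the edge of length $s_k$ from $k$ to its piece.

4. Solve a facility location problem on the missed clients. The set $S_0$ of facilities opened so far, including $v_0$, is free. Every other facility $i$ costs $f_i$ plus its distance to the nearest terminal or missed anchor. Run Algorithm 2 of [14] with these opening costs multiplied by 5. Then return to the unscaled costs. While some facility saves more connection cost than it costs, open one with the least ratio of cost to saving. Join each new facility to its nearest terminal or missed anchor.

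After Phase 3, the bought edges connect all terminals, open facilities and missed anchors. Hence the final solution is feasible.

**Theorem 7** *For a sufficiently small constant $\varepsilon$, this algorithm can be made deterministic, with polynomial running time and approximation ratio at most $2.299$ for connected facility location.*

**Proof.** We bound the cost by a sum of explicit random variables, estimate their expectations, and then fix the draws one at a time. Square brackets denote indicators.

A set of pieces of mass $\mu\le2$ is avoided by all draws with probability $\varphi(\mu)=(1-t\mu/J)^J$. By the choice of $J$, we have $\varphi(1)\le u$ and $-\varphi'(\mu)\le(1+\varepsilon)te^{-t\mu}$. It follows that, for all clients $j$ and $k$,
$$\Pr(k\text{ hit},\ s_k>h)\le(1+\varepsilon)\,u\,(e^{t\tau_k(h)}-1),\tag{3}$$
$$\Pr(j\text{ missed},\ k\text{ hit},\ s_k>h)\le(1+\varepsilon)\,u\,(1-e^{-t\tau_k(h)}).\tag{4}$$
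Indeed, the first probability is $\varphi(1-\tau_k(h))-\varphi(1)$. In the second event, the draws avoid the support of $j$ and the part of the support of $k$ within distance $h$. This set has some mass $\mu\ge1$. They do not avoid the rest of the support of $k$, which has some mass $\mu'\le\tau_k(h)$. The probability is $\varphi(\mu)-\varphi(\mu+\mu')$, and (4) follows. Taking $h<0$ in (4) gives
$$\Pr(j\text{ missed},\ k\text{ hit})\le(1+\varepsilon)\,u(1-u).\tag{5}$$

We turn to Phase 3. For $\theta\ge0$, the *$\theta$-classes* are the components of the uncontracted graph formed by the edges with $\ell\le\theta$. Take the classes that contain terminals and merge those met by a common drawn piece. Let $a_\theta$ be the number of resulting *blocks* minus one. Let $b_\theta$ be the number of classes that consist of missed anchors only. Define
$$\Psi_3=\int_0^\infty(a_\theta+b_\theta)\,d\theta+\sum_{k\in T}\Bigl([k\text{ hit}]\,(s_k-\sigma_k)^+-[k\text{ missed}]\,\sigma_k\Bigr).$$

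**Lemma 8** *Phase 3 costs at most $\Psi_3$. For every fixed $T$,*
$$\mathbb E\,\Psi_3\le2uB+\sum_{k\in T}\Bigl(2uD_k+u\sigma_k+\mathbb E\bigl([k\text{ hit}]\,(s_k-\sigma_k)^+\bigr)\Bigr)+O(\varepsilon C^*).$$

**Proof.** The length of a minimum spanning tree is the integral, over $\theta$, of the number of components at threshold $\theta$ minus one. A class with a hit anchor is merged with a terminal. Therefore $\ell(H)\le\int(a_\theta+b_\theta)\,d\theta$.

The value $\ell(H)$ exceeds $d(H)$ by at least $\sigma_k$ for every anchor $k$ that is an endpoint in $H$. Every missed anchor is such an endpoint. A hit endpoint needs an extra edge of length $s_k\le\sigma_k+(s_k-\sigma_k)^+$. This proves the first assertion.

Consider a single draw. A piece that meets $g$ current blocks lowers $a_\theta$ by $g-1$. Sum the cut constraints for the terminal sets of the $a_\theta$ blocks not containing $v_0$. The piece occurs at most $g-1$ times in this sum, since it does not occur for the block of its sink. So the draw lowers $a_\theta$ by at least $(t/J)a_\theta$ in expectation. After all draws, the expectation of $a_\theta$ is at most $\varphi(1)$ times its initial value. The same holds for $b_\theta$, because each anchor is missed with probability exactly $\varphi(1)$.

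Before the draws, the integral is the length of a minimum spanning tree of the uncontracted graph. Visiting the terminals and anchors in the tour order of their nearest facilities bounds it by
$$2B+2\sum_{z\in Z}D_z+2\sum_{k\in T}(D_k+\sigma_k).$$
Multiply by $\varphi(1)$ and subtract $\varphi(1)\sum_{k\in T}\sigma_k$. The lemma follows from (2) and $\varphi(1)\le u$. ■

For Phase 4 we use a fractional solution that is fixed before the draws. A *plan* has nonnegative numbers $\xi_{ik}$ and $\chi_{jik}$, for facilities $i$ and clients $j,k$, with
$$\chi_{jik}\le\xi_{ik}\qquad\text{and}\qquad\sum_{i,k}\chi_{jik}=1\ \text{ for all }j.$$
The pair $(i,k)$ stands for the following rule: use facility $i$ if $k$ is missed, and use the facility that serves $k$ if $k$ is hit. Put $g_{ik}=f_i+d\bigl(i,Z\cup(T\cap\{k\})\bigr)$ and
$$\Psi_4=\gamma\sum_{i,k}[k\text{ missed}]\,g_{ik}\xi_{ik}+\sum_{j,i,k}[j\text{ missed}]\,r_j\chi_{jik}\Bigl(\tfrac65d(j,i)+[k\text{ hit}]\bigl(d(i,k)+s_k\bigr)\Bigr).$$

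**Lemma 9** *For every plan and every outcome of the draws, Phase 4 costs at most $\Psi_4$, including the connection cost of the missed clients.*

**Proof.** Let $g_i$ be the unscaled opening costs in Phase 4. If $k$ is missed, then $g_i\le g_{ik}$. Open facility $i$ to the extent $\bar\xi_i=\sum_{k\text{ missed}}\xi_{ik}$, and assign each missed client $j$ to it to the extent $\sum_{k\text{ missed}}\chi_{jik}$. Let $G$ and $C_1$ be the resulting opening and connection costs.

Assign the remaining fractions of the missed clients to $S_0$, at total cost $C_2$, and put $\bar C=C_1+C_2$. For a hit client $k$ we have $d(j,S_0)\le d(j,i)+d(i,k)+s_k$. So it suffices to bound the cost of the phase by $\gamma G+\frac65C_1+C_2$.

We use the following properties of Algorithm 2 of [14], which is deterministic, runs in polynomial time, and allows arbitrary demands. On opening costs $g_i'$, it returns a solution of cost at most $\sum_jr_j\beta_j$, where the numbers $\beta_j$ satisfy
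$$\sum_jr_j\bigl(\beta_j-2d(j,i)\bigr)^+\le g_i'\qquad\text{for every facility }i.$$
This is its guarantee with facility factor 1 and connection factor 2. It opens free facilities at time zero, so in our application also $\beta_j\le d(j,S_0)$.

Let $G'$ and $C'$ be the unscaled opening cost and the connection cost of its solution. Summing these inequalities over our fractional solution, with $g_i'=5g_i$, gives
$$5G'+C'\le5G+2C_1+C_2.\tag{6}$$

Suppose that the current connection cost during the augmentation is $C$. The savings of the facilities, weighted by $\bar\xi_i$, sum to at least $C-\bar C$. Define $\psi(C)=1$ for $C\le\bar C+G$, and $\psi(C)=G/(C-\bar C)$ otherwise. Each step then pays at most $\psi(C)$ per unit saved, and the process stops with $C\le\bar C+G$. Since $\psi$ is nonincreasing, the added opening cost plus the final connection cost is at most
$$\int_0^{C'}\psi\;\le\;\frac{C'}5+\int_0^\infty\Bigl(\psi-\frac15\Bigr)^+=\frac{C'}5+\frac45\bar C+G\ln5 .$$
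Adding $G'$ and using (6) gives $\gamma G+\frac65C_1+C_2$. ■

For fixed $T$, the expectation of $\Psi_4$ is linear in the plan. Its coefficients can be computed from $\varphi$, so a minimizing plan can be found by linear programming. In computations we replace $\gamma$ by a rational upper bound within $\varepsilon$, which changes only the $O(\varepsilon)$ terms below. From now on $\Psi_4$ refers to a minimizing plan.

**Lemma 10** *Averaged over $T$ and the draws,*
$$\begin{aligned}\mathbb E\,\Psi_4\le{}&\gamma u(F+\alpha R)+\tfrac65u\Bigl(R+\frac B\alpha\Bigr)+u(1-u)R\\&+(1+\varepsilon)^2\sum_kr_k\int_0^\infty u\bigl(1-e^{-t\tau_k(h)}\bigr)\,dh+O(\varepsilon C^*).\end{aligned}$$

**Proof.** It suffices to give a random plan, independent of the draws, that satisfies this bound. Call $i\in S^*$ *small* if $r(i)<\varepsilon^{-2}$, and *big* otherwise. Apply Lemma 4 to $T$, with the clients of each small facility as a group. For a big facility $i$, choose one of its clients $k$ as leader with probability $r_k/r(i)$, and send all demand of $i$ to it. This causes no detour. Altogether, the expected detour is at most $(1+\varepsilon)B/\alpha$, and each client $k$ receives expected demand at most $(1+\varepsilon)r_k$.

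Assign demand sent to a leader $k$ to the pair $(o(k),k)$. Assign demand of $j$ sent to $v_0$ to the pair $(v_0,j)$. Set $\xi=1$ on all these pairs.

The pairs $(v_0,j)$ have opening cost zero. Each facility has at most one leader. The leader $k$ of a small facility $i$ is an anchor, so $g_{ik}\le f_i+D_k$. For a big facility we use $g_{ik}\le f_i+d(i,Z)$, and by (2) these distances sum to $O(\varepsilon C^*)$. Since $\mathbb E\sum_{k\in T}D_k\le\alpha R$, the first sum in $\Psi_4$ contributes at most $\gamma u(F+\alpha R)+O(\varepsilon C^*)$.

Next, $d(j,i)\le D_j+d(o(j),i)$. So the terms $\frac65d(j,i)$ contribute at most $\frac65u\bigl(R+(1+\varepsilon)B/\alpha\bigr)$.

The remaining terms vanish for the pairs $(v_0,j)$. By (4) and (5), each unit of demand sent to a leader $k$ contributes at most
$$(1+\varepsilon)\Bigl(u(1-u)D_k+\int_0^\infty u\bigl(1-e^{-t\tau_k(h)}\bigr)\,dh\Bigr).$$
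Multiplying by $(1+\varepsilon)r_k$ and summing over $k$ proves the lemma. ■

By Lemmata 8 and 9, the algorithm pays at most
$$\Psi=\sum_{\text{draws }P}c_P+\sum_j[j\text{ hit}]\,r_js_j+\Psi_3+\Psi_4 .$$
The first sum has expectation $t\sum_Pc_Px_P$.

We collect the terms of $\mathbb E\,\Psi$ that depend on $\tau_k$. Note that $\Pr(k\in T)\le\alpha r_k$, and that $h<\sigma_k$ holds exactly when $\tau_k(h)>2/5$. By (3) and Lemmata 8 and 10, these terms sum to at most $(1+\varepsilon)^2r_k\int_0^\infty\Phi(\tau_k(h))\,dh$, where
$$\Phi(\tau)=u\,(e^{t\tau}-e^{-t\tau})+\alpha u\cdot\begin{cases}e^{t\tau}-1&\text{if }\tau\le2/5,\\1&\text{if }\tau>2/5.\end{cases}$$
Both branches are convex. We have $u=0.19204\ldots$ and $\Phi(0)=0$. At $\tau=2/5$ both branches are below $0.441<\frac25\lambda$. Finally, $\Phi(1)=1-u^2+\alpha u<1.1312<\lambda$. Hence $\Phi(\tau)\le\lambda\tau$ on $[0,1]$.

These terms and the cost of the drawn pieces therefore total at most $(1+\varepsilon)^2$ times the optimum of the linear program. Using Lemma 6 and adding the other terms, we get
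$$\begin{aligned}\mathbb E\,\Psi\le{}&(t+\gamma u)F+\Bigl(t+2u+\frac{6u}{5\alpha}\Bigr)B\\&+\Bigl(\lambda+\tfrac65u+u(1-u)+\alpha(2+\gamma)u\Bigr)R+O(\varepsilon C^*)\\ \le{}&2.152\,F+2.298\,B+2.293\,R+O(\varepsilon C^*).\end{aligned}\tag{7}$$

It remains to remove the randomness. We try all samples $T$ and compute a minimizing plan for each. Apart from the costs of the draws and the terms $a_\theta$, the variable $\Psi$ is a linear combination of polynomially many indicators, each saying that no piece of a given set is drawn. Here we use that all integrands are step functions with polynomially many steps. The conditional expectations of these indicators, given any initial sequence of draws, can be computed in polynomial time.

When $J'$ draws remain, we estimate $a_\theta$ by $(1-t/J)^{J'}$ times its current value, and all other terms by their conditional expectations. By the proof of Lemma 8, a draw does not increase this estimate in expectation. So we can choose each draw such that the estimate does not increase. At the end it equals $\Psi$.

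Its initial value uses exactly the bound on $a_\theta$ that we used in Lemma 8. The average of the initial value over $T$ thus satisfies (7), and some run costs at most $(2.298+O(\varepsilon))C^*$. We return the cheapest solution found. For small $\varepsilon$, the ratio in the original instance is at most $2.299$. ■

Theorems 1 and 7 give our main result.

**Theorem 11** *The static data management problem of Section 1.1 has a deterministic polynomial time $2.3$-approximation on arbitrary undirected networks.*

## 4 Strategies that update only some copies

A *quorum strategy* chooses a nonempty set $S$ of copies, a nonempty *read quorum* in $S$ for each reader, and a nonempty *write quorum* in $S$ for each writer. Every read quorum must meet every write quorum. A request pays for a tree that contains its node and its quorum, and storage is charged as before. Such strategies need time stamps, whose cost we do not model.

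**Theorem 12** *A quorum strategy of cost at most $4.6$ times the minimum can be computed deterministically in polynomial time. If $\sum_jr_j\ge W$, the computed strategy reads the nearest copy and updates all copies.*

**Proof.** The definition is symmetric in reads and writes, so we may assume that $\sum_jr_j\ge W$. By Theorem 11, it suffices to find a solution in the model of Section 1.1 that costs at most twice as much as an optimal quorum strategy. This is immediate for $W=0$.

Otherwise, let $A_j$ and $B_v$ be the trees of the readers and writers in an optimal quorum strategy. Let $A_{j^*}$ and $B_{v^*}$ be the shortest of each kind. Keep copies only on the write quorum of $v^*$. Every $A_j$ contains one of these copies, so the storage cost and the read cost do not increase.

For a writer $v$, the union $B_v\cup A_{j^*}\cup B_{v^*}$ is connected and contains $v$ and all remaining copies. The new write cost is therefore at most
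$$\sum_vw_vd(B_v)+W\,d(A_{j^*})+W\,d(B_{v^*})\le2\sum_vw_vd(B_v)+\sum_jr_jd(A_j).$$
So the total cost at most doubles. ■
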